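# Training Linear SVMs Faster than Accelerated Stochastic Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated stochastic methods train a linear Support Vector Machine (SVM) to precision $\epsilon$ in time $\tilde O(s(n+\sqrt{n\kappa}))$. Here $n$ is the number of examples, each has norm at most $R$ and at most $s$ non-zero features, and $\kappa=CR^2/\epsilon$. This paper gives a randomized algorithm with training time

$$\tilde O\Big(s\big(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}\big)\Big),$$

where $d$ is the effective dimension of the data, which exceeds the number of features by at most one. Up to logarithmic factors the new bound is never worse, and it is polynomially better whenever $d\ll n\ll\kappa$. For the common choice $C=n$, $R=1$, the time drops from $sn/\epsilon^{1/2}$ to $sn/\epsilon^{1/3}+s\sqrt{nd/\epsilon}$. The algorithm follows a regularized central path while limiting the speed of every dual variable. Under this limit, each example either has very little curvature or belongs to a group that can be replaced by $\tilde O(d)$ of its members.

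**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Training Time, Sparse Data, Path-Following, Sparsification

## 1. INTRODUCTION

Large classification problems often have many features $N$, still more examples $n$, and only $s\ll N$ non-zero features per example. A training algorithm for such data should cost a small multiple of $sn$, and it should avoid $N\times N$ matrices. Joachims [10] showed that this is possible for linear SVMs when the regularization parameter $C$ and the precision $\epsilon$ are fixed. The size of the multiple then depends on $C$ and $\epsilon$, and this dependence matters because both usually change with $n$.

In terms of $\kappa=CR^2/\epsilon$, the cutting-plane algorithm makes $O(\kappa)$ passes over the data [11], and smoothing reduces this to $O(\sqrt\kappa)$ [24]. Stochastic subgradient descent takes time $\tilde O(s\kappa)$ [19], which is nearly linear if $\kappa\le n$. For $\kappa>n$, accelerated stochastic methods take time $\tilde O(s\sqrt{n\kappa})$ [20, 25, 3]. This rate is optimal for general finite sums in high dimension [23]. Interior-point methods depend only logarithmically on $\kappa$, but their bounds are at least quadratic in $N$ [15, 5].

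For least squares, one can do better when the sample is redundant. Agarwal et al. [2] replace $n$ under the square root by $N$, using a small sample of the examples as a preconditioner. Their argument needs a loss whose curvature is bounded above and below. The hinge loss is one-sided: an example can be irrelevant at the current point and dominate the objective after the next step. A small sample cannot anticipate which examples will do this.

In this paper we overcome this obstacle and obtain training time $\tilde O(s(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}))$ on every training set. The proof has three parts. First, we show that in a proximal path-following method with about $m$ iterations, every dual variable can be limited to steps of about $1/m$ without loss of accuracy. Second, examples whose dual variable is within one step of a bound have very little curvature, which makes them cheap for a stochastic solver. Third, all other examples respond almost symmetrically to a step, so they can be subsampled. Taking $m\approx(\kappa/n)^{1/3}$ balances the costs.

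## 2. A SPEED-LIMITED FORMULATION

We first reduce training to a normalized problem. We then define the subproblem that is solved in each iteration. Throughout, $\langle u\rangle=\frac1n\sum_i u_i$ denotes an average over the examples.

### 2.1 Normalization

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ be a training set with $y_i\in\{-1,+1\}$. Each $\mathbf x_i\in\Re^N$ has norm at most $R$ and at most $s$ non-zero entries. After deleting unused features, $N\le sn$.

**OP 1.** (Classification SVM)
$$\min_{\mathbf w}\quad P(\mathbf w)=\frac1{2C}\|\mathbf w\|^2+\frac1n\sum_{i=1}^n\max\{0,1-y_i\mathbf w^T\mathbf x_i\}$$

This is the objective of [10] divided by $C$. For $0<\epsilon<1$, an *$\epsilon$-solution* is a point with $P(\mathbf w)\le\min P+\epsilon$, which is what the stopping rule of [10] guarantees. With $X=\langle\mathbf x\mathbf x^T\rangle$, define

$$\kappa=\frac{CR^2}{\epsilon},\qquad d=1+\operatorname{tr}\Big[X\big(X+\tfrac\epsilon CI\big)^{-1}\Big]\le1+\min\{n,N\}.$$

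Time counts operations on real numbers. The notation $\tilde O$ hides factors polylogarithmic in $n$, $\kappa$, $1/\epsilon$ and the inverse failure probability.

**OP 2.** (Normalized SVM)
$$\min_{\mathbf w}\quad F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbf f^T\mathbf w+\big\langle\max\{0,z(\mathbf w)\}\big\rangle,\qquad z_i(\mathbf w)=b_i-\mathbf a_i^T\mathbf w,$$
*where $\lambda\ge0$ and some minimizer $\mathbf w^*$ has $\|\mathbf w^*\|\le1$.*

For OP2, let $Q=\max_i\|\mathbf a_i\|$, and let $U\ge1$ be an upper bound on $Q$, $\lambda$, $\|\mathbf f\|$ and all $|b_i|$. With $\Sigma=\langle\mathbf a\mathbf a^T\rangle$, put $d_a=1+\operatorname{tr}[\Sigma(\Sigma+I)^{-1}]$.

**Theorem 1.** *An $\epsilon$-solution of OP1 can be found by solving $\lceil\log_2(1/\epsilon)\rceil$ instances of OP2 to additive error 6. In each instance, $\mathbf a_i$ is a multiple of $\mathbf x_i$, $Q^2\le288\kappa$, $d_a\le288d$, and $U$ is polynomial in $\kappa$ and $1/\epsilon$.*

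*Proof.* Suppose that $P(\bar{\mathbf w})\le\min P+\Delta$ with $\epsilon<\Delta\le1$. This holds initially for $\bar{\mathbf w}=0$ and $\Delta=1$. By strong convexity, the minimizer is within distance $B=\sqrt{2C\Delta}$ of $\bar{\mathbf w}$. Up to an additive constant, $\frac{12}\Delta P(\bar{\mathbf w}+B\mathbf w)$ is therefore an instance of OP2, with $\lambda=24$ and $\mathbf a_i=\sqrt{288C/\Delta}\,y_i\mathbf x_i$. This gives the bounds on $Q$ and $d_a$. The bound on $U$ follows from $\|\bar{\mathbf w}\|\le2\sqrt C$. Solving this instance to error 6 halves $\Delta$. $\square$

### 2.2 Barrier and Speed Limit

The main parameter is $m=\lceil\max\{1,(Q^2/n)^{1/3}\}\rceil$. Put $\eta=1/(10m)$, let $T$ be the least integer with $(1+\eta)^T\ge4U/\eta$, and set

$$\mu_t=(1+\eta)^{T-t},\qquad c=30T\eta^2,\qquad c_t=c\mu_t,\qquad\zeta=\frac1{2T}.$$

Let $J$ and $L$ be the least positive integers with

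$$2^{-J}\le c,\qquad\zeta(2^L-1)\ge60U^2+1+m\mu_0.\tag1$$

Then $T=\tilde O(m)$, $\eta\le c=\tilde O(1/m)$, and $J,L=\tilde O(1)$.

We need two monotone scalar maps. Both are chosen piecewise linear, so that all scalar equations below can be solved exactly.

The first imitates the derivative of the logarithmic barrier on $[0,1]$. Let $\ell(\alpha)=\min\{\alpha,1-\alpha\}$, and let $\hat\ell(\alpha)$ be the smallest of $2^{-1},\dots,2^{-J}$ that is at least $\ell(\alpha)$. Put

$$\Gamma_0(\alpha)=\int_{1/2}^\alpha\hat\ell(u)^{-2}\,du.$$

Let $\Gamma(\alpha)=\{\Gamma_0(\alpha)\}$ for $0<\alpha<1$, and let $\Gamma(0)=(-\infty,\Gamma_0(0)]$ and $\Gamma(1)=[\Gamma_0(1),\infty)$.

**Lemma 1.** *We have $|\Gamma_0(\alpha)|\le2/\hat\ell(\alpha)$. If $\xi\in\Gamma(\alpha)$, $\xi'\in\Gamma(\alpha')$ and $\delta=\alpha'-\alpha$, then*
$$\max\{0,\xi\}-\alpha\xi\le2,\qquad\delta\big(\xi'-(1+\eta)\xi\big)\ge2\delta^2-2\eta^2.$$

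*Proof.* The interval on which $\hat\ell=2^{-j}$ contributes at most $2^j$ to the integral, and summing gives the first claim. Since $\xi$ has the sign of $\alpha-\frac12$, we get $\max\{0,\xi\}-\alpha\xi=\ell(\alpha)|\xi|\le2$.

Let $Y=\delta(\xi'-\xi)$. Since $\hat\ell\le\frac12$, we have $Y\ge4\delta^2$, which settles the case $\delta\xi\le0$. Otherwise $\alpha$ is not an endpoint, and the step moves toward the nearer endpoint. Then $Y\ge\delta^2/\hat\ell(\alpha)^2$, and so $\eta\delta\xi\le2\eta|\delta|/\hat\ell(\alpha)\le Y/2+2\eta^2$. $\square$

The second map is a soft speed limit. Let $W(0)=0$ and $W'(u)=2^{\min\{\lfloor|u|\rfloor,L\}}$, and put

$$S_t(\delta)=\zeta\,W(\delta/c_t).$$

This function is odd and increasing, and it grows exponentially up to $|\delta|=c_tL$. Distinguishing $|\delta|\le c_t$ from $|\delta|>c_t$ shows that

$$|S_t(\delta)|\le\zeta+\delta S_t(\delta)/c_t.\tag2$$

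Each example carries a dual variable $\alpha_i\in[0,1]$ and a shift $\beta_i$ of its hinge. In iteration $t$, its *response* to a value $z$ is the unique $\delta=\Omega_i(z)$ with

$$z\in\mu_t\big(\Gamma(\alpha_i+\delta)+m\delta\big)+\beta_i+S_t(\delta).\tag3$$

The right-hand side is strictly increasing in $\delta$ and covers $\Re$. Hence $\Omega_i$ is continuous, non-decreasing and piecewise linear with $O(J+L)$ pieces. Let $\phi_i$ be an antiderivative of $\alpha_i+\Omega_i$. It is convex, and $0\le\phi_i'\le1$.

**OP 3.** (Subproblem of Iteration $t$)
$$\min_{\mathbf w}\quad\Psi_t(\mathbf w)=\frac{\lambda+\mu_t}2\|\mathbf w\|^2+\mathbf f^T\mathbf w+\frac{m\mu_t}2\|\mathbf w-\mathbf w_{t-1}\|^2+\frac1n\sum_{i=1}^n\phi_i(z_i(\mathbf w))$$

## 3. PATH-FOLLOWING ALGORITHM

**Algorithm 1** for solving OP2.

1. $\mathbf w_0\leftarrow0$; $\alpha_i\leftarrow\frac12$ and $\beta_i\leftarrow0$ for all $i$
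2. **for** $t=1,\dots,T$ **do**
3. $\quad$ find $\mathbf w_t$ with $\|\nabla\Psi_t(\mathbf w_t)\|\le\eta\mu_t/3$, using Algorithm 2
4. $\quad$ for all $i$: $\ \delta_i\leftarrow\Omega_i(z_i(\mathbf w_t))$; $\ \alpha_i\leftarrow\alpha_i+\delta_i$; $\ \beta_i\leftarrow\beta_i+S_t(\delta_i)$
5. **end for**
6. return $\mathbf w_T$

When the speed limit holds a dual variable back, Line 4 moves the hinge of that example by the unresolved amount $S_t(\delta_i)$. The shift is never undone, so the algorithm gradually changes the problem. We first show that the total change is harmless, and then bound the cost of Line 3.

### 3.1 Correctness

**Theorem 2.** (Correctness of Algorithm 1) *For any choice of points satisfying Line 3, we have $\|\mathbf w_t\|\le4$ for all $t$, and $F(\mathbf w_T)\le F(\mathbf w^*)+6$.*

*Proof.* We drop the example index and write $\alpha_t,\beta_t,\delta_t$ for the values after iteration $t$. Put $\mathbf v_t=\mathbf w_t-\mathbf w_{t-1}$ and $\mathbf r_t=\nabla\Psi_t(\mathbf w_t)/\mu_t$. By the definition of $\Psi_t$ and by (3), there are $\xi_t\in\Gamma(\alpha_t)$ with

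$$\lambda\mathbf w_t+\mathbf f-\langle\alpha_t\mathbf a\rangle=-\mu_t(\mathbf w_t+m\mathbf v_t-\mathbf r_t),\tag4$$
$$z(\mathbf w_t)=\mu_t(\xi_t+m\delta_t)+\beta_t.\tag5$$

Both equations also hold for $t=0$ if we define

$$\xi_0=0,\qquad\mathbf r_0=0,\qquad\delta_0=\frac b{m\mu_0},\qquad\mathbf v_0=\frac{\langle\mathbf a\rangle/2-\mathbf f}{m\mu_0}.$$

We track the squared speed and the work done against the speed limit,

$$V_t=\|\mathbf v_t\|^2+\langle\delta_t^2\rangle,\qquad H_t=\langle\delta_tS_t(\delta_t)\rangle/\mu_t\ge0.$$

Since $\mu_0\ge4U/\eta$, we have $(m+1)V_0\le\eta^2$. We proceed by induction, assuming that $\|\mathbf w_j\|\le4$ for all $j<t$.

*The speed stays small.* Subtract (4) at time $t-1$ from (4) at time $t$, and take the inner product with $\mathbf v_t$. Do the same for (5), multiplying by $\delta_t$ and averaging. Eliminating $\langle\delta_t\mathbf a\rangle^T\mathbf v_t$ between the two identities and using $\mu_{t-1}=(1+\eta)\mu_t$ gives

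$$\begin{aligned}0={}&(1+\lambda/\mu_t)\|\mathbf v_t\|^2-\big(\eta\mathbf w_{t-1}+\mathbf r_t-(1+\eta)\mathbf r_{t-1}\big)^T\mathbf v_t\\&+\big\langle\delta_t(\xi_t-(1+\eta)\xi_{t-1})\big\rangle\\&+m\Big(V_t-(1+\eta)\big(\mathbf v_{t-1}^T\mathbf v_t+\langle\delta_{t-1}\delta_t\rangle\big)\Big)+H_t.\end{aligned}$$

The first line is at least $\|\mathbf v_t\|^2-5\eta\|\mathbf v_t\|\ge\frac12\|\mathbf v_t\|^2-\frac{25}2\eta^2$. The second is at least $2\langle\delta_t^2\rangle-2\eta^2$ by Lemma 1. The third is at least $\frac m2(V_t-(1+\eta)^2V_{t-1})+H_t$. Since $m(1+\eta)^2\le m+0.3$,

$$(m+1)V_t+2H_t\le(m+0.3)V_{t-1}+29\eta^2.\tag6$$

The same inequality holds at all earlier times. It preserves the bound $V_j\le100\eta^2$, so $m\sqrt{V_t}\le1$.

*The shifts stay small.* Summing (6) gives $\sum_{j\le t}H_j\le15T\eta^2$. By (2),

$$\langle|\beta_t|\rangle\le T\zeta+\frac1c\sum_{j\le t}H_j\le1.$$

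*The iterate is nearly optimal.* The function $z\mapsto\max\{0,z\}-\alpha z$ is 1-Lipschitz and positively homogeneous. By (5), Lemma 1 and $\mu_t\ge1$,

$$\big\langle\max\{0,z(\mathbf w_t)\}-\alpha_tz(\mathbf w_t)\big\rangle\le2\mu_t+m\mu_t\langle|\delta_t|\rangle+\langle|\beta_t|\rangle\le4\mu_t.$$

The convex function $\frac\lambda2\|\mathbf w\|^2+\mathbf f^T\mathbf w+\langle\alpha_tz(\mathbf w)\rangle$ is a lower bound on $F$, and (4) is its gradient at $\mathbf w_t$. Put $\mathbf u=m\mathbf v_t-\mathbf r_t$, so that $\|\mathbf u\|\le\frac43$. Then

$$0\le F(\mathbf w_t)-F(\mathbf w^*)\le\mu_t\Big(4-(\mathbf w_t+\mathbf u)^T(\mathbf w_t-\mathbf w^*)\Big).$$

If $\|\mathbf w_t\|>4$, the inner product would be at least $\|\mathbf w_t\|(\|\mathbf w_t\|-\frac73)-\frac43>4$, which is impossible. This completes the induction. Finally, the inner product is always at least $-\frac14\|\mathbf u+\mathbf w^*\|^2\ge-2$, and $\mu_T=1$. $\square$

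### 3.2 Time Complexity

Fix an iteration $t$. Call example $i$ *interior* if $\ell(\alpha_i)\ge2c_tL$ at the start of the iteration, and *boundary* otherwise. Let $\mathcal I$ and $\mathcal B$ be the two sets. Bounds on derivatives of piecewise linear functions are meant to hold wherever the derivative exists.

**Lemma 2.** *Every example has $\Omega_i'\le1/(m\mu_t)$, and every boundary example has $\Omega_i'\le36c^2L^2\mu_t$. For each interior example, one can compute $z_i^0$ and $\rho_i^0\ge c_tm\mu_t$ such that*

$$|\Omega_i(z)|\le c_tL\qquad\text{and}\qquad\frac{c_t}{4(\rho_i^0+|z-z_i^0|)}\le\Omega_i'(z)\le\frac{45L\,c_t}{\rho_i^0+|z-z_i^0|}\tag7$$

*whenever $|z-z_i(\mathbf w_{t-1})|\le60U^2$.*

*Proof.* Write $\delta=\Omega_i(z)$. By (3), either $\Omega_i'(z)=0$ because $\alpha_i+\delta$ is an endpoint, or

$$1/\Omega_i'(z)=\mu_t\big(\hat\ell(\alpha_i+\delta)^{-2}+m\big)+S_t'(\delta).\tag8$$

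This gives the first bound.

Consider a boundary example. If $|\delta|\le c_tL$, then $\hat\ell(\alpha_i+\delta)\le6c_tL$, so $\Omega_i'\le36c^2L^2\mu_t$. If $|\delta|>c_tL$, then (1) gives $\Omega_i'\le c_t/(\zeta2^L)\le c_t/\mu_0\le c^2\mu_t$.

For an interior example, put

$$z_i^0=\mu_t\Gamma_0(\alpha_i)+\beta_i,\qquad k_i=\mu_t\big(\ell(\alpha_i)^{-2}+m\big),\qquad\rho_i^0=c_tk_i+\zeta.$$

Then $\Omega_i(z_i^0)=0$, and (3) gives $|S_t(\delta)|\le|z-z_i^0|$. By (5) at time $t-1$ and Lemma 1,

$$|z_i(\mathbf w_{t-1})-z_i^0|\le\eta\mu_t|\Gamma_0(\alpha_i)|+m\mu_{t-1}\le1+m\mu_0.$$

In the stated range of $z$, (1) therefore implies $|S_t(\delta)|\le\zeta(2^L-1)$, which means $|\delta|\le c_tL$.

For such $\delta$, the value $\hat\ell(\alpha_i+\delta)$ lies between $\ell(\alpha_i)/2$ and $3\ell(\alpha_i)$. So the first term of (8) lies between $k_i/9$ and $4k_i$. Moreover, $\frac12(1+|W|)\le W'\le1+|W|$ on $[-L,L]$. Together these give

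$$\tfrac19\big(\rho_i^0+|S_t(\delta)|\big)\le c_t/\Omega_i'(z)\le4\big(\rho_i^0+|S_t(\delta)|\big).$$

Now (7) follows from $|S_t(\delta)|\le|z-z_i^0|\le|S_t(\delta)|+4L\rho_i^0$. $\square$

Our basic solver is the stochastic primal-dual coordinate method with non-uniform sampling and delayed sparse updates.

**Theorem 3.** (Zhang and Xiao [25]) *Let $\psi(\mathbf v)=\frac12\|\mathbf v\|^2+\mathbf g^T\mathbf v+\sum_{i=1}^kD_i(\mathbf a_i^T\mathbf v)$. Suppose that each $D_i$ is convex, $D_i'(0)=0$, and $D_i'$ is $h_i$-Lipschitz. A point of expected suboptimality at most $\gamma$ can be found in*
$$O\Big(k+\sum_i\sqrt{h_i}\,\|\mathbf a_i\|\Big)$$
*iterations, times a factor logarithmic in $k$, $\sum_ih_i\|\mathbf a_i\|^2$, $\|\mathbf g\|$ and $1/\gamma$. Each iteration uses one scalar proximal step and $O(s)$ further operations. Setup and output take time $O(N+sk)$.*

This is their bound in terms of the average norm of the examples, applied to the vectors $\sqrt{h_i}\,\mathbf a_i$. Our functions $D_i$ are piecewise quadratic with $\tilde O(1)$ pieces, so a proximal step takes time $\tilde O(1)$.

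The next lemma combines standard techniques [2, 12, 21].

**Lemma 3.** *Let $M=I+\sum_i\omega_i\mathbf a_i\mathbf a_i^T$ with $0\le\omega_i\le1/(nm^2)$. With high probability, all norms $\|\mathbf a_i\|_{M^{-1}}$ can be estimated within a factor of 2 in time $\tilde O(s(n+Q\sqrt{d_a}/m))$.*

*Proof.* Let $M_\nu=\nu I+\sum_i\omega_i\mathbf a_i\mathbf a_i^T$. For a power of two $\nu\ge\max\{1,Q^2\}$, the numbers $\|\mathbf a_i\|/\sqrt\nu$ are valid estimates for $M_\nu$. We halve $\nu$ until it equals 1.

The estimates for $M_{2\nu}$ determine the leverage scores $\omega_i\|\mathbf a_i\|^2_{M_\nu^{-1}}$ up to a constant factor, and these scores sum to at most $d_a$. Draw $k=\tilde O(d_a)$ examples from an equal mixture of the estimated leverage distribution and the uniform distribution. By the matrix Chernoff bound [22], $\nu I$ plus the reweighted sample approximates $M_\nu$ within a factor of 1.1.

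Each draw has weight at most $2n/k$. Theorem 3 thus solves systems in the sampled matrix to high accuracy in time $\tilde O(s(n+Q\sqrt k/m))$. Preconditioned Richardson iteration then solves systems in $M_\nu$ within the same bound.

Finally, write $M_\nu=B^TB$, where $B$ stacks the rows $\sqrt{\omega_i}\,\mathbf a_i^T$ on $\sqrt\nu I$. Then $\|\mathbf a_i\|_{M_\nu^{-1}}=\|BM_\nu^{-1}\mathbf a_i\|$. A Johnson–Lindenstrauss projection estimates all these norms from $\tilde O(1)$ solves and $\tilde O(sn)$ further operations. $\square$

We now show that sums with the behavior (7) can be subsampled. The proof adapts the multiscale argument of Jambulapati, Lee, Liu and Sidford [9], which builds on the weight iteration of Cohen and Peng [7]. We give it in full because we need a version that avoids $N\times N$ matrices.

**Lemma 4.** *Let $e,\rho_i>0$ satisfy $e/\rho_i\le1/(nm^2)$ for $i\in\mathcal I$, and define*
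$$g_i(u)=\frac{e\,u^2}{\rho_i+|u|},\qquad G(\mathbf v)=\|\mathbf v\|^2+\sum_{i\in\mathcal I}g_i(\mathbf a_i^T\mathbf v).$$
*Suppose that $D_i(0)=0$ and, for some $K\ge2$,*
$$|D_i'(u)|\le\frac{Ke|u|}{\rho_i+|u|}\qquad\text{for }|u|\le40U^2.\tag9$$
*Let $\theta,\gamma_0\in(0,1)$, and let $K$, $1/\theta$ and $\log(1/\gamma_0)$ be $\tilde O(1)$. In time $\tilde O(s(n+Q\sqrt{d_a}/m))$ one can draw weights $\pi_i\ge0$ with $\sum_i\sqrt{\pi_i}=\tilde O(\sqrt{nd_a})$ such that, with probability at least $3/4$,*
$$\Big|\sum_{i\in\mathcal I}(\pi_i-1)D_i(\mathbf a_i^T\mathbf v)\Big|\le\theta\,(G(\mathbf v)+\gamma_0)\qquad\text{for all }\|\mathbf v\|\le40U.$$

*Proof.* We may ignore examples with $\mathbf a_i=0$. A *level* is a number $\gamma=4^j\gamma_0$, with $j$ an integer, between $\gamma_0/(4n)$ and $4(40U)^2(1+Q^2)$. There are $\tilde O(1)$ levels.

*Radii.* For a level $\gamma$ and a positive vector $\sigma$, define

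$$M(\sigma)=I+\sum_{i\in\mathcal I}\frac e{\rho_i+\sigma_i}\mathbf a_i\mathbf a_i^T,\qquad\mathcal T_\gamma(\sigma)_i=\sqrt\gamma\,\|\mathbf a_i\|_{M(\sigma)^{-1}}.$$

The map $\mathcal T_\gamma$ contracts the distance $\max_i|\log_2(\sigma_i/\sigma_i')|$ by a factor of $\frac12$. Start from $\sigma_i=\sqrt\gamma\|\mathbf a_i\|$ and iterate $\mathcal T_\gamma$, using the estimates of Lemma 3. We make all estimates correct with probability at least $7/8$ and condition on this event.

If the distance between $\sigma$ and $\mathcal T_\gamma(\sigma)$ is $x$, it is at most $(x+3)/2$ after one step. After $\tilde O(1)$ steps we therefore have a vector $\sigma^\gamma$ within a factor of 16 of $\mathcal T_\gamma(\sigma^\gamma)$. The distance $x$ between $\sigma^\gamma$ and $\sigma^{\gamma/4}$ satisfies $x\le9+x/2$, so these two vectors agree within a constant factor.

Put $M_\gamma=M(\sigma^\gamma)$ and $\tau_i=\sum_\gamma g_i(\sigma_i^\gamma)/\gamma$. Each summand is at most 256 times the leverage score of example $i$ in $M_\gamma$. Hence $\tau=\sum_i\tau_i=\tilde O(d_a)$.

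*Partitions.* Let $|\mathbf v|_\gamma=\max_i|\mathbf a_i^T\mathbf v|/\sigma_i^\gamma$. The definition of $g_i$ and the Cauchy–Schwarz inequality give

$$\|\mathbf v\|_{M_\gamma}^2\le\max\{1,|\mathbf v|_\gamma\}\,G(\mathbf v),\qquad|\mathbf v|_\gamma\le16\,\|\mathbf v\|_{M_\gamma}/\sqrt\gamma.\tag{10}$$

Fix a level $\gamma\ge\gamma_0$ and let $\mathcal V=\{\mathbf v:\|\mathbf v\|\le40U,\ G(\mathbf v)\le\gamma\}$. The function $G$ is even and convex, and $G(2\mathbf v)\le4G(\mathbf v)$. So $G(\mathbf v-\mathbf v')\le4\gamma$ for $\mathbf v,\mathbf v'\in\mathcal V$.

We construct nested partitions of $\mathcal V$ for $0\le j\le\lceil\log_4n\rceil$. Partition $j$ has $\exp(O(4^j\log2n))$ cells, each of diameter at most $2^{10}$ in $|\cdot|_{\gamma/4^j}$. For $j=0$, (10) shows that $\mathcal V$ itself qualifies.

Now take a cell of partition $j$ and put $\gamma'=\gamma/4^j$. By (10), its diameter in the $M_{\gamma'}$-norm is $O(\sqrt\gamma)$. The vectors $\mathbf a_i/\sigma_i^{\gamma'/4}$ have dual norm $O(1/\sqrt{\gamma'})$. We use the following case of the dual Sudakov inequality [14]: for $n$ vectors $\mathbf u_i$ of norm at most 1, a Euclidean ball of radius $r$ is covered by $\exp(O(r^2\log2n))$ translates of $\{\mathbf v:\max_i|\mathbf u_i^T\mathbf v|\le1\}$. It splits the cell into $\exp(O(4^j\log2n))$ cells of the required diameter.

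For $\mathbf v,\mathbf v'$ in the same cell of partition $j$, it follows that

$$g_i(\mathbf a_i^T(\mathbf v-\mathbf v'))\le2^{20}\,4^{-j}\gamma\,\tau_i.\tag{11}$$

*Sampling.* We fix $k=\tilde O(d_a)$ below. If $k\ge n$, take all $\pi_i=1$. Otherwise draw $i_1,\dots,i_k$ independently with probabilities $q_i=\frac{\tau_i}{2\tau}+\frac1{2|\mathcal I|}$, and let each draw of $i$ add $1/(kq_i)$ to $\pi_i$. In both cases $\sum_i\sqrt{\pi_i}\le\sqrt{2nk}$. Define

$$Z_\gamma=\sup_{\mathbf v\in\mathcal V}\Big|\sum_i(\pi_i-1)D_i(\mathbf a_i^T\mathbf v)\Big|,\qquad G^*=\sup_{\mathbf v\in\mathcal V}\sum_i\pi_i\,g_i(\mathbf a_i^T\mathbf v).$$

For $|u'|\le|u|$, (9) gives $|D_i(u)-D_i(u')|\le Ke|u||u-u'|/(\rho_i+|u|)$. Since $\rho_i+|u-u'|\le2(\rho_i+|u|)$,

$$|D_i(u)-D_i(u')|^2\le2K^2g_i(u-u')\big(g_i(u)+g_i(u')\big).\tag{12}$$

Let $Y(\mathbf v)\in\Re^k$ have entries $D_{i_l}(\mathbf a_{i_l}^T\mathbf v)/(kq_{i_l})$. By (11) and (12), $Y$ maps each cell of partition $j$ to a set of Euclidean diameter $O(2^{-j}K\sqrt{\gamma\tau G^*/k})$.

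By symmetrization, $\mathbb EZ_\gamma\le2\,\mathbb E\sup_{\mathcal V}|\boldsymbol\varsigma^TY(\mathbf v)|$, where $\boldsymbol\varsigma$ is a vector of independent random signs. Condition on the sample and chain from $Y(0)=0$ through representatives of the nested cells. By the sub-Gaussian maximal inequality, link $j$ contributes the above diameter times $O(2^j\sqrt{\log2n})$. Within a cell of the last partition, Cauchy–Schwarz bounds the remainder by the diameter times $\sqrt k\le2^j$. Therefore

$$\mathbb EZ_\gamma\le\chi\sqrt{\gamma\,\mathbb EG^*},\qquad\chi=O\big(K\log^{3/2}(2n)\sqrt{\tau/k}\big).$$

The functions $g_i$ also satisfy (9). Applying the same bound to them gives $\mathbb EG^*\le\gamma+\chi\sqrt{\gamma\,\mathbb EG^*}$. For $\chi\le\frac12$, this yields $\mathbb EG^*\le2\gamma$ and hence $\mathbb EZ_\gamma\le2\chi\gamma$.

Choose $k=\tilde O(d_a)$ so that $\chi$ is at most $\theta/64$ divided by the number of levels. By Markov's inequality, with probability at least $7/8$ all levels $\gamma\ge\gamma_0$ have $Z_\gamma\le\theta\gamma/4$. For a given $\mathbf v$, use the smallest level that is at least $\max\{G(\mathbf v),\gamma_0\}$. $\square$

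We can now solve OP3 by iterative refinement. Let $\Lambda=\lambda+(m+1)\mu_t$. Around a point $\mathbf w$, write

$$\psi(\mathbf v)=\frac{\Psi_t(\mathbf w+\mathbf v)-\Psi_t(\mathbf w)}\Lambda=\mathbf g^T\mathbf v+\frac12\|\mathbf v\|^2+\sum_{i=1}^nD_i(\mathbf a_i^T\mathbf v),$$

where $\mathbf g=\nabla\Psi_t(\mathbf w)/\Lambda$ and, with $z_i=z_i(\mathbf w)$,

$$D_i(u)=\frac{\phi_i(z_i-u)-\phi_i(z_i)+u\,\phi_i'(z_i)}{n\Lambda}.$$

We use Lemma 4 with

$$e=\frac{c_t}{n\Lambda},\qquad\rho_i=\rho_i^0+|z_i-z_i^0|,\qquad K=135L,\qquad\theta=\frac\vartheta{16},\quad\text{where }\vartheta=\frac1{32K}.$$

The tolerance $\gamma_0$ is a sufficiently small inverse polynomial in $U$ and $m$.

**Algorithm 2** for solving OP3.

1. $\mathbf w\leftarrow\mathbf w_{t-1}$
2. **repeat** $\tilde O(1)$ times
3. $\quad$ draw weights $\pi_i$ for $i\in\mathcal I$ by Lemma 4
4. $\quad$ by Theorem 3, find $\tilde{\mathbf v}$ with expected suboptimality at most $\gamma_0/8$ for
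$$\tilde\psi(\mathbf v)=\mathbf g^T\mathbf v+\sum_{i\in\mathcal B}D_i(\mathbf a_i^T\mathbf v)+\frac1{1-\vartheta}\Big(\frac12\|\mathbf v\|^2+\sum_{i\in\mathcal I}\pi_iD_i(\mathbf a_i^T\mathbf v)\Big)$$
5. $\quad$ **if** $\Psi_t(\mathbf w+\tilde{\mathbf v})<\Psi_t(\mathbf w)$ **then** $\mathbf w\leftarrow\mathbf w+\tilde{\mathbf v}$
6. return $\mathbf w$

**Lemma 5.** *With high probability, Algorithm 2 returns a point satisfying Line 3 of Algorithm 1. It takes time*
$$\tilde O\Big(s\Big(n+Q\sqrt{n/m^3}+Q\sqrt{d_a}/m\Big)\Big).$$

*Proof.* *Range of the iterates.* By Theorem 2, $\|\mathbf w_{t-1}\|\le4$. Since $0\le\phi_i'\le1$, this gives $\|\nabla\Psi_t(\mathbf w_{t-1})\|\le10U\Lambda$. The objective is $\Lambda$-strongly convex and never increases, so $\|\mathbf w-\mathbf w_{t-1}\|\le20U$ throughout. Consequently $\|\mathbf g\|\le31U$.

Both $\psi$ and $\tilde\psi$ are 1-strongly convex with gradient $\mathbf g$ at the origin. All their $\gamma_0$-approximate minimizers thus lie in the ball $\|\mathbf v\|\le40U$, and (7) applies on this ball.

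*Shape of the interior terms.* Let $i\in\mathcal I$ and $|u|\le40U^2$. Lemma 2 gives $e/\rho_i\le1/(nm^2)$. If $|u|\le\rho_i/2$, the upper bound in (7) gives $|D_i'(u)|\le90Le|u|/\rho_i$. Otherwise, the bound on $|\Omega_i|$ gives $|D_i'(u)|\le2Le$. In both cases (9) holds, so Lemma 4 applies and $D_i\le Kg_i$.

The lower bound in (7) gives $D_i''\ge e/(4(\rho_i+|u|))$ between $0$ and $u$. Hence $D_i(u)-2D_i(u/2)\ge g_i(u)/16$. Let $A(\mathbf v)=\frac12\|\mathbf v\|^2+\sum_{i\in\mathcal I}D_i(\mathbf a_i^T\mathbf v)$. On the ball, we obtain

$$A(\mathbf v)\ge A(\mathbf v)-2A(\mathbf v/2)\ge G(\mathbf v)/16\ge2\vartheta A(\mathbf v).\tag{13}$$

*Progress in one round.* Let $\tilde A$ be the sampled version of $A$, so that $\tilde\psi=\psi-A+\tilde A/(1-\vartheta)$. With probability at least $\frac12$, Lemma 4 succeeds and $\tilde{\mathbf v}$ has suboptimality at most $\gamma_0$. By (13), we then have $|\tilde A-A|\le\vartheta(A+\gamma_0)$ on the ball. In particular, $\psi\le\tilde\psi+\gamma_0$ there.

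Let $\mathbf v^*$ minimize $\psi$. The function $\psi-A$ is convex and vanishes at the origin. Using (13) again,

$$\tilde\psi(\mathbf v^*/2)\le\tfrac12(\psi-A)(\mathbf v^*)+\frac{(1+\vartheta)(1-2\vartheta)}{2(1-\vartheta)}A(\mathbf v^*)+\gamma_0\le\tfrac12\psi(\mathbf v^*)+\gamma_0.$$

Therefore $\psi(\tilde{\mathbf v})\le\frac12\psi(\mathbf v^*)+3\gamma_0$. A successful round thus halves the gap $(\Psi_t(\mathbf w)-\min\Psi_t)/\Lambda$, up to an additive $3\gamma_0$, and no round increases it.

The initial gap is at most $50U^2$. After $\tilde O(1)$ rounds it is at most $7\gamma_0$ with high probability. The gradient of $\Psi_t/\Lambda$ is $(1+Q^2)$-Lipschitz, so

$$\|\nabla\Psi_t(\mathbf w)\|\le\mu_t(U+m+1)\sqrt{14\gamma_0(1+Q^2)}\le\eta\mu_t/3$$

by the choice of $\gamma_0$.

*Cost of one round.* Forming $\mathbf g$ and evaluating $\Psi_t$ take time $\tilde O(sn)$. Lemma 4 covers Line 3. By Lemma 2 and $\Lambda\ge m\mu_t$, we have $D_i''\le1/(nm^2)$ for all examples, and $D_i''\le36c^2L^2/(nm)=\tilde O(1/(nm^3))$ for boundary examples. Applied to $(1-\vartheta)\tilde\psi$, Theorem 3 therefore has

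$$\sum_i\sqrt{h_i}\,\|\mathbf a_i\|\le n\cdot\tilde O\Big(\frac Q{\sqrt{nm^3}}\Big)+\frac Q{m\sqrt n}\sum_{i\in\mathcal I}\sqrt{\pi_i}=\tilde O\Big(Q\sqrt{n/m^3}+Q\sqrt{d_a}/m\Big).\qquad\square$$

**Theorem 4.** (Time Complexity) *For every training set, every $C>0$ and all $\epsilon,p\in(0,1)$, an $\epsilon$-solution of OP1 can be computed with probability at least $1-p$ in time*
$$\tilde O\Big(s\big(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}\big)\Big).$$

*Proof.* Algorithm 1 has $T=\tilde O(m)$ iterations. By Lemma 5, it takes time

$$\tilde O\Big(s\big(nm+Q\sqrt{n/m}+Q\sqrt{d_a}\big)\Big).$$

By the choice of $m$, the first two terms are $O(n+n^{2/3}Q^{2/3})$. Theorem 2 shows that the output has error at most 6, and Theorem 1 turns this into the claim. A union bound over the calls to Algorithm 2 affects only logarithmic factors. $\square$

Several ingredients of Algorithm 1 have a history. Its proximal terms are those of the proximal method of multipliers [18], which Friedlander and Orban [8] combine with an interior-point method. Perturbing an instance so that the central path admits longer steps is an idea from maximum flow and minimum cost flow algorithms [17, 16, 4]. Algorithm 2 follows the iterative refinement scheme developed for $\ell_p$-regression [1, 9]. What is new here is the speed limit, the estimate (6) that pays for it, and the resulting division of the examples in Lemma 2.

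## 4. COMPARISON WITH EXISTING METHODS

The comparison below concerns worst-case bounds. We have not implemented the algorithm, and its logarithmic factors are large.

**Table 1:** Training time, up to logarithmic factors.

| Method | Time |
|---|---|
| Cutting planes [10, 11] | $sn\kappa$, plus the quadratic programs |
| Smoothing [24] | $sn\sqrt\kappa$ |
| Stochastic subgradient descent [19] | $s\kappa$ |
| Accelerated stochastic methods [20, 25, 3] | $s(n+\sqrt{n\kappa})$ |
| Interior-point methods, as stated for linear programs [15, 5] | $\sqrt N(sn+N^2)$ or $nN+N^{2.5}$ |
| Theorem 4 | $s(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa})$ |

### 4.1 When is the New Bound Smaller?

For $\kappa\ge n$, Theorem 4 improves on accelerated stochastic methods by the factor

$$\min\big\{(\kappa/n)^{1/6},\ (n/d)^{1/2}\big\}.$$

To our knowledge, it is the first bound for the hinge loss that improves on theirs throughout the range $d\ll n\ll\kappa$. Since $d$ is an effective dimension, there can also be a gain for $N>n$ if the spectrum of the data decays quickly.

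For example, take polylogarithmic $s$, $R=1$, $C=n$, $\epsilon=n^{-1/2}$ and $N=n^{3/4}$. The best earlier bound in Table 1 is $n^{5/4}$, and Theorem 4 gives $n^{7/6}$. For $\epsilon=1/n$ and $N=n^{2/3}$, the bound drops from $n^{3/2}$ to $n^{4/3}$.

There is no gain if $\kappa\le n$ or if $d$ is comparable to $n$. Interior-point methods remain preferable for very small $N$ or very large $\kappa$. Note also that our $s$ is the maximum number of non-zero features, whereas [10] uses the average.

### 4.2 How does it Relate to Other Cube-Root Bounds?

For hard-margin classification with margin $\gamma$, Karmarkar, O'Carroll and Sidford [13] use ball acceleration [6] to obtain time $\tilde O(sn\gamma^{-2/3}+\gamma^{-2})$. The quantity $\gamma^{-2}$ plays the role of $\kappa$, so their method makes about $\kappa^{1/3}$ passes over the data. Theorem 4 concerns the soft margin. Its cube root applies to $\kappa/n$, so the corresponding number of passes decreases as the training set grows.

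### 4.3 Which Other Losses are Covered?

OP2 allows arbitrary offsets and a linear term. A convex piecewise linear loss with a bounded number of pieces is a linear function plus a bounded number of hinges. The proof therefore also covers regularized least absolute deviations, quantile regression and support vector regression, with the size of the targets entering the logarithms. It applies to ranking SVMs as well, with $n$ counting the preference pairs.

## 5. CONCLUSIONS

We showed that linear SVMs can be trained in time $\tilde O(s(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}))$. The square root of $\kappa$ is now multiplied by the root of the effective dimension, as in the bound known for least squares. The number of examples multiplies only a cube root.

Two questions remain open. We do not know whether the middle term is necessary. Removing it would give nearly linear training time for all $\kappa\le n^2/d$. Also, Algorithm 1 stores one dual variable per hinge. For ordinal regression over all pairs, an implicit representation like the one in [10] might give the same bound in terms of the number of examples.
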